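\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}{Lemma}[subsection]
\newtheorem{prop}{Proposition}[subsection]
\newtheorem{cor}{Corollary}[subsection]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}

\title{Finite sample exchange rates between noisy and clean labels in probit regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
With $n$ Gaussian covariates in $\R^p$ and probit labels of noise level $\sigma\le1$, the direction of the parameter can be estimated at the rate $\sqrt{\sigma p/n}+p/n$.
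This suggests that noise can be paid for with samples, and that noise below $p/n$ is free.
We ask whether this is true of the data themselves.
When can $n$ observations with noise $\sigma$ be turned into $m$ observations with noise $s$, up to a small error in total variation, without knowing the direction?
\\
We answer this for all $p\ge2$, all sample sizes and all noise levels in $[0,1]$, up to universal constants.
The conversion is possible if and only if it increases neither $n^2/(p+n\sigma)$ nor $n^2(p+n\sigma)/(1+n\sigma)^2$.
The first number encodes the estimation rate, and the second is of larger order precisely when $n\sigma\ll p$.
For example, $m\gg1/\sigma$ clean labels cost of order $\sigma pm^2$ noisy ones.
In high dimension and for small $\sigma$, we also find the smallest attainable noise level with its exact constant.
It is $\sigma$ itself if $n\sigma\ll p$, and the Cram\'er--Rao error of the direction if $n\sigma\gg p$.

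\tableofcontents

\section{Introduction}
Let $x_1,\ldots,x_n$ be independent standard Gaussian vectors in $\R^p$, where $p\ge2$.
An unknown unit vector $\beta$ gives them the labels $y_i:=\sign(x_i^T\beta+\sigma\epsilon_i)$, with independent standard Gaussian $\epsilon_i$.
The noise level $\sigma\in[0,1]$ is known, and a label differs from $\sign(x_i^T\beta)$ with probability of order $\sigma$.
We write $\cE(n,\sigma)$ for this statistical experiment, that is, for the family of laws of the sample indexed by $\beta\in S^{p-1}$.

Suppose that we hold a sample from $\cE(n,\sigma)$ and would like one from $\cE(m,s)$.
We may apply any randomized transformation which does not depend on $\beta$, and it may create new covariates.
How well this can be done is measured by the \textit{deficiency} of \citet{lecam}.
For experiments $\cE=(P_\beta)$ and $\cE'=(P'_\beta)$, it is
\[
\delta(\cE,\cE'):=\inf_{\mathsf K}\sup_{\beta\in S^{p-1}}\TV(\mathsf KP_\beta,P'_\beta)\in[0,1],
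\]
where $\mathsf K$ runs over all Markov kernels.
If the deficiency is small, even someone who knows $\beta$ cannot tell the simulated sample from a real one.
Every procedure designed for $\cE'$ can then be run on data from $\cE$, and its risk grows by at most $\delta(\cE,\cE')$, for every $\beta$ and every loss with values in $[0,1]$.

The question is prompted by \citet{kvdg}.
They show that logistic regression estimates $\beta$ at the rate $\sqrt{\sigma p/n}$ in the large noise regime $n\sigma\ge p$, and at the rate $p/n$ in the small noise regime $n\sigma<p$, all up to logarithms.
It is tempting to read the value of a sample off these rates.
We describe three problems with doing so.

\subsection{Problems of comparing samples by their rates}

\subsubsection{Small noise and no noise}
For $\sigma<p/n$, the rate is the noiseless one.
Yet the sample contains about $n\sigma$ wrong labels, and the rate does not say whether they can be repaired.
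Theorem \ref{thm_order} shows that they cannot: $\delta(\cE(n,\sigma),\cE(n,0))$ tends to one as soon as $n\sigma\to\infty$, however large $p$ is.
By Theorem \ref{thm_floor}, if $\sigma$ is small and $1\ll n\sigma\ll p$, one cannot even lower the noise level by one percent.

\subsubsection{Trading sample size against noise}
In the large noise regime, the rate depends on $n$ and $\sigma$ only through $n/\sigma$.
It is easy to discard observations or to add noise, but both lower this ratio.
It is not obvious that one can give up quantity and receive quality in return, or conversely.
We construct kernels which do this at the exchange rate $m/s\asymp n/\sigma$, as long as both experiments are in the large noise regime.
Outside this regime, trades are not reversible.
For $m\gg p$, it takes of order $pm^2$ labels with noise level one to produce $m$ clean labels, and these can be converted back into only about $m^2/p$ labels with noise level one.

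\subsubsection{Limits of the Gaussian approximation}
For fixed $p$ and fixed positive noise levels, local asymptotic normality reduces our question to a comparison of Fisher informations.
This leaves open how large the samples must be, and it does not apply to clean labels, for which the model is not regular.
We place $\cE(n,\sigma)$ between two Gaussian experiments, one which it can simulate and one which can simulate it.
Their precisions differ by a factor between $1$ and $p^2$, and both turn out to be needed.

\subsection{Related results}
The estimation rates are well understood.
The noiseless rate $p/n$ is due to \citet{long95,long03}.
After \citet{kvdg}, the model with logistic noise was studied by \citet{hsu}, who proved minimax lower bounds.
\citet{chardon} removed the logarithms for the maximum likelihood estimator, and showed that linear separability ends when $n\sigma$ is of order $p$.
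\citet{chen} found the minimax rate for the signal strength in the large noise regime.
Each of these results concerns a particular loss.
Comparing estimation rates gives a necessary condition for simulation, which corresponds to the first of our two conditions.
It yields neither the second condition nor sufficiency.

The general theory of comparison of experiments is presented in \citet{torgersen}.
Linear normal experiments were compared by \citet{hansen}, and we use their device of completing a covariance matrix with independent Gaussian noise.
\citet{grama} proved the asymptotic equivalence of regular nonparametric generalized linear models with Gaussian experiments.
Closest to our question are two lines of finite sample work.
Sample amplification \citep{axelrod20,axelrod24}, anticipated by \citet{mammen}, changes the sample size and keeps the law of one observation fixed.
The reductions of \citet{lou} change the noise law in location models, one observation at a time.
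We exchange one resource for the other, in a family which runs from a regular model to a non-regular one.
We know of no earlier work on this problem for binary regression.
Ideas which we borrow for the proofs are credited in Section \ref{sec_main} or where they are used.

\subsection{Outline}
Section \ref{sec_main} states the two main theorems, sketches their proofs and derives the price of clean labels.
Section \ref{sec_geo} collects elementary facts.
Section \ref{sec_sim} constructs kernels from labels to a Gaussian observation and back, using a labeling rule from Appendix \ref{sec_app}.
Section \ref{sec_obs} gives two obstructions to simulation.
These are combined in Section \ref{sec_proofs}.

\subsection{Notation}
\begin{itemize}
\item The source experiment is $\cE(n,\sigma)$ and the target is $\cE(m,s)$, with $n,m\ge1$ and $\sigma,s\in[0,1]$.
\item $\cG(v)$ is the experiment of observing $\gamma\sim\cN(\beta,vI)$, where $\beta\in S^{p-1}$.
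\item $z:=yx$ is the signed covariate.
\item $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.
For an index set $J$, the matrix $X_J$ has the rows $x_i^T$, $i\in J$.
\item $\phi$ and $\Phi$ are the standard Gaussian density and distribution function.
We put $l:=-\log\Phi$, $\psi:=-l'=\phi/\Phi$ and
\[
c_F:=\sqrt{\frac2\pi}\int_\R\psi^2\Phi=\sqrt{\frac2\pi}\int_\R l''\Phi\approx0.72.
\]
The two integrals agree by partial integration.
\item $f\lesssim g$ means $f\le Cg$ for a universal constant $C$, whose value may change between lines.
We write $f\asymp g$ if $f\lesssim g\lesssim f$.
\end{itemize}

\section{Main results}\label{sec_main}

\subsection{The order of the experiments}

\subsubsection{Statement of the result}
Define the \textit{lower} and the \textit{upper precision} of $\cE(n,\sigma)$ as
\[
L(n,\sigma):=\frac{n^2}{p+n\sigma},\qquad U(n,\sigma):=\frac{p+n\sigma}{(\sigma+1/n)^2}.
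\]
Their ratio is $U/L=(p+n\sigma)^2/(1+n\sigma)^2$.
Hence
\begin{equation}\label{eq_LU}
L(n,\sigma)\le U(n,\sigma),\qquad\text{and}\qquad U(n,\sigma)\le4L(n,\sigma)\quad\text{if }n\sigma\ge p.
\end{equation}

\begin{thm}\label{thm_order}
There is a universal constant $C$ such that, for all $p\ge2$, $n,m\ge1$ and $\sigma,s\in[0,1]$,
\[
1-CQ^{-1/12}\le\delta\big(\cE(n,\sigma),\cE(m,s)\big)\le CQ^{1/4},
\]
where
\[
Q:=\max\left\{\frac{L(m,s)}{L(n,\sigma)},\ \frac{U(m,s)}{U(n,\sigma)}\right\}.
\]
\end{thm}

So simulation is nearly perfect if both precisions drop by a large factor.
If one of them grows by a large factor, every attempt is detected with probability close to one.
We have not optimized the exponents of $Q$.

The estimation rate is $\sqrt{p/L}\asymp\sqrt{\sigma p/n}+p/n$.
In the large noise regime, $L\asymp U\asymp n/\sigma$, and the rate describes the experiment completely, up to constants.
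In the small noise regime, $L\asymp n^2/p$ no longer depends on $\sigma$, whereas $U\asymp p\min\{n,1/\sigma\}^2$ does.

\subsubsection{Idea of the proof}
The main kernel passes through $\cG(v)$.
To get there from labels, we make one perceptron step from a pilot estimate.
The step is exactly unbiased.
This is the gradient form of the formula of \citet{kvdg} for the mean of their ``unbounded term'', and iterations of this kind are analyzed by \citet{matsumoto}.
We use in addition that the error is conditionally Gaussian in all but two directions.
A little extra noise hides those two, which works for $v\gg1/L$.

The way back is harder.
If all labels are computed from one estimate of $\beta$, they share its error and are visibly dependent.
This dependence can be cancelled exactly with correlated noise, but we can afford that for only about $p+ms$ of the $m$ covariates.
We choose these at random near the estimated decision boundary.
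The labeling rule is then adjusted so that the estimation error has no effect of order zero or one in its Hermite expansion, in the spirit of the orthogonality of \citet{neyman}.
The second moment method for mixtures \citep{ingster} shows that the higher orders are invisible, which works for $v\ll1/U$.

For the converse, the condition on $L$ follows by counting sign patterns, as in \citet{long95}.
The condition on $U$ has a different source.
In a real sample with little noise, many signed covariates lie just on the correct side of the hyperplane $\beta^\perp$, and few lie on the wrong side.
A simulator would have to place this sharp edge without knowing $\beta$.
Now the posterior density at $\beta$ is at most a constant times the geometric mean of its values at two nearby points, which we obtain by moving $\beta$ towards and away from a simulated covariate.
We sum this inequality over the covariates near the edge, and count how often each point of the sphere can be reached.
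The counting is reminiscent of the argument of \citet{nazarov} for the Gaussian perimeter of convex sets.

\subsection{The smallest attainable noise level}

\subsubsection{Statement of the result}
Suppose that we accept a much smaller sample in return for less noise.
We require only that it is large enough to contain many wrong labels, since otherwise its noise level cannot be measured.
Define
\[
s_*:=\min\left\{\sigma,\ \sqrt{\frac{\sigma p}{c_Fn}}\right\}.
\]

\begin{thm}\label{thm_floor}
Let $p\to\infty$ and $0<\sigma\to0$, and suppose that $n\sigma/p\to0$ or $n\sigma/p\to\infty$.
Fix $c>0$ and put $s:=cs_*$.
\begin{enumerate}
\item[(a)] If $c<1$ and $ms_*\to\infty$, then $\delta(\cE(n,\sigma),\cE(m,s))\to1$.
\item[(b)] If $c>1$, $m\le n$ and $ms_*\le p/\log p$, then $\delta(\cE(n,\sigma),\cE(m,s))\to0$.
\end{enumerate}
\end{thm}

If $n\sigma\ll p$, then $s_*=\sigma$, so no transformation improves on leaving the data as they are.
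If $n\sigma\gg p$, then $s_*$ is the Cram\'er--Rao error of the direction, because the Fisher information of one observation in each tangent direction is $(1+o(1))c_F/\sigma$.
We do not determine the constant for $n\sigma\asymp p$.
There, Theorem \ref{thm_order} gives the order of magnitude.

\subsubsection{Idea of the proof}
For (a), we look far out on the wrong side of the hyperplane.
There, the logarithm of the density of the margins $z^T\beta$ has curvature close to $1/s^2$ in a real sample.
A simulator cannot produce more curvature than its posterior allows, which is $(1+o(1))/s_*^2$.
For (b), we replace the perceptron step by an efficient score step, centered by Gaussian integration by parts.

\subsection{A consequence about the price of clean labels}
Let $N(\sigma;m,s)$ be the least $n$ with $\delta(\cE(n,\sigma),\cE(m,s))\le1/2$.

\begin{cor}\label{cor_price}
There is a universal constant $C_0$ such that, if $\sigma\ge C_0(s+1/m)$,
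\[
N(\sigma;m,s)\asymp\sigma U(m,s)\asymp
\begin{cases}
\sigma pm^2&\text{if }ms\le1,\\
\sigma p/s^2&\text{if }1\le ms\le p,\\
\sigma m/s&\text{if }ms\ge p.
\end{cases}
\]
\end{cor}

In the middle range, the price does not depend on the number of labels bought.
For $m\sigma\le1/2$, Lemma \ref{lem_trivial} gives $N(\sigma;m,0)\le m$.
So the price of clean labels jumps by a factor of order at least $p$ when $m\sigma$ grows from $1/2$ to $C_0$.
The corollary is proved in Section \ref{sub_price}.

\section{Geometry \& elementary comparisons}\label{sec_geo}

\subsection{The signed covariates}
Two non-zero vectors $a,b$ give different signs to a standard Gaussian vector $g$ with probability equal to their angle divided by $\pi$.
The angle is at most $\pi/2$ times the distance between $a/\|a\|$ and $b/\|b\|$, and this distance is at most $2\|a-b\|/\|a\|$.
Hence
\begin{equation}\label{eq_angle}
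\PP[\sign(a^Tg)\ne\sign(b^Tg)]\le\|a-b\|/\|a\|.
\end{equation}
Taking $g=(x,\epsilon)$ gives, for every unit vector $b$,
\begin{equation}\label{eq_mistake}
\PP[z^Tb<0]\le\sigma+\|b-\beta\|.
\end{equation}
The label $y$ is a fair sign independent of $z$.
For $\sigma>0$, the density of $z$ is $2\Phi(z^T\beta/\sigma)$ times the standard Gaussian density.
In particular, the projection $z^\perp$ of $z$ onto $\beta^\perp$ is standard Gaussian and independent of $z^T\beta$.
If $b$ is a unit vector with $b^T\beta>0$, then regressing $x^T\beta$ on $x^Tb$ shows that
\begin{equation}\label{eq_skew}
z^Tb\text{ has the density }2\phi(t)\Phi(t/\sigma_b),\qquad\sigma_b^2:=\frac{\sigma^2+1-(b^T\beta)^2}{(b^T\beta)^2}.
\end{equation}

\begin{lem}\label{lem_trivial}
Let $m\le n$.
Then $\delta(\cE(n,\sigma),\cE(m,s))$ is zero if $s\ge\sigma$, and at most $m\sigma$ otherwise.
\end{lem}

\begin{proof}
Keep $m$ observations.
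If $s<\sigma$, apply \eqref{eq_angle} to $(\beta,\sigma)$ and $(\beta,s)$.
If $s\ge\sigma$, replace each $x$ by $x':=\rho x+\sqrt{1-\rho^2}g$, where $\rho^2:=(1+\sigma^2)/(1+s^2)$ and $g$ is an independent standard Gaussian vector.
The covariance of $x'$ with the standard Gaussian $(x^T\beta+\sigma\epsilon)/\sqrt{1+\sigma^2}$ is $\beta/\sqrt{1+s^2}$.
So $(x',y)$ follows the model with noise level $s$.
\end{proof}

\subsection{Standard inequalities}
Let $G$ be a standard Gaussian matrix with at most $p$ columns, and let $D$ be diagonal with entries in $[0,1]$.
The Chevet--Gordon inequality \citep{gordon} gives $\E\|DG\|\le\|D\|_F+\sqrt p$.
By the Gaussian Poincar\'e inequality, $\|DG\|$ has variance at most one.
Therefore
\begin{equation}\label{eq_chevet}
\E\big(\|DG\|-\|D\|_F-\sqrt p\big)_+^2\le1.
\end{equation}
For a vector $a$ and a matrix $0\preceq A\preceq I$,
\begin{equation}\label{eq_tv}
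\TV\big(\cN(a,I-A),\cN(0,I)\big)\lesssim\|a\|+\tr A.
\end{equation}
This follows from Pinsker's inequality if $\tr A\le1/2$, and is trivial otherwise.

Finally, let $\beta$ be uniform on $S^{p-1}$ and let $b$ be a unit vector.
For $r\in[0,1]$, we have the usual bounds for spherical caps,
\begin{equation}\label{eq_caps}
\PP[\|\beta-b\|\le r]\le r^{p-1},\qquad\PP[b^T\beta\ge r]\le e^{-pr^2/2}.
\end{equation}
The latitude $\arcsin(b^T\beta)$ has the density $c_p\cos^{p-2}\theta$ with $c_p\asymp\sqrt p$.
Bernoulli's inequality gives
\begin{equation}\label{eq_cos}
1/2\le\cos^{p-2}\theta\le1\qquad\text{for }|\theta|\le1/\sqrt p.
\end{equation}

\section{Simulation through a Gaussian observation}\label{sec_sim}

\subsection{From labels to a Gaussian observation}

\subsubsection{The perceptron step}
Fix a unit vector $b$, and take $k$ observations with noise level $\sigma$.
Define
\[
\Gamma:=\sqrt{1+\sigma^2}\left(b+\frac{\sqrt{2\pi}}k\sum_{i=1}^kz_i1\{z_i^Tb<0\}\right),
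\]
\[
V:=\frac{2\pi(1+\sigma^2)}{k^2}\sum_{i=1}^k1\{z_i^Tb<0\}.
\]
Let $\Pi$ be the orthogonal projection onto a plane containing $b$ and $\beta$, and let $\cF$ be generated by the pairs $(\Pi x_i,\epsilon_i)$.
The labels, $\Pi\Gamma$ and $V$ are $\cF$-measurable.

\begin{lem}\label{lem_step}
Given $\cF$, the vector $(I-\Pi)\Gamma$ has the law $\cN(0,V(I-\Pi))$.
With $q:=\sigma+\|b-\beta\|$,
\[
\E\|\Pi\Gamma-\beta\|^2\le\frac{12\pi q}k,\qquad\E V\le\frac{4\pi q}k,\qquad
\E\left\|\frac\Gamma{\|\Gamma\|}-\beta\right\|\le\sqrt{\frac{76pq}k}.
\]
\end{lem}

\begin{proof}
The first claim holds since the $(I-\Pi)x_i$ are independent of $\cF$.
Next, $z1\{z^Tb<0\}=(y-\sign(x^Tb))x/2$ has the mean $(\beta/\sqrt{1+\sigma^2}-b)/\sqrt{2\pi}$.
Hence $\E\Gamma=\beta$.
The event $\{z^Tb<0\}$ depends only on the direction of the three-dimensional Gaussian vector $(\Pi x,\epsilon)$, which is independent of its length.
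By \eqref{eq_mistake}, it follows that $\E\|\Pi z\|^21\{z^Tb<0\}\le3q$.
This gives the first bound, and \eqref{eq_mistake} gives the second.
Together they yield $\E\|\Gamma-\beta\|^2\le4\pi(p+1)q/k\le19pq/k$.
Normalizing at most doubles the distance to $\beta$.
\end{proof}

\subsubsection{The kernel}

\begin{prop}\label{prop_down}
In $\cE(n,\sigma)$, there is an estimator $\hat\beta\in S^{p-1}$ with $\E\|\hat\beta-\beta\|\lesssim\sqrt{p/L(n,\sigma)}$.
Moreover, for all $v>0$,
\[
\delta\big(\cE(n,\sigma),\cG(v)\big)\lesssim\frac1{\sqrt{vL(n,\sigma)}}.
\]
\end{prop}

\begin{proof}
Start from any unit vector $b_0$.
Obtain $b_{j+1}$ by a normalized perceptron step from $b_j$, with $152\cdot2^jp$ new observations.
If $\E\|b_j-\beta\|\le\sigma+2^{1-j}$, which holds for $j=0$, then Lemma \ref{lem_step} and Jensen's inequality give
\[
\E\|b_{j+1}-\beta\|\le\sqrt{2^{-j}(\sigma+2^{-j})}\le\sigma+2^{-j}.
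\]
Let $b$ be the last iterate which needs at most $n/2$ observations in total.
Then $\E\|b-\beta\|\lesssim\sigma+p/n$.
Make one more step from $b$ with all the remaining observations.
As $(\sigma+p/n)/n=1/L(n,\sigma)$, Lemma \ref{lem_step} proves the first claim for $\hat\beta:=\Gamma/\|\Gamma\|$, and shows that
\begin{equation}\label{eq_last}
\E\|\Pi\Gamma-\beta\|^2+\E V\lesssim1/L(n,\sigma).
\end{equation}

The kernel returns $\Gamma+\sqrt{(v-V)_+}\,g$, with an independent standard Gaussian vector $g$.
Given $b$ and $\cF$, and if $V\le v$, the output has the law $\cN(\Pi\Gamma,vI-V\Pi)$.
By \eqref{eq_tv}, its distance to $\cN(\beta,vI)$ is at most a constant times $\|\Pi\Gamma-\beta\|/\sqrt v+V/v$.
This bound is trivially true if $V>v$.
Take expectations and use \eqref{eq_last}, assuming as we may that $vL(n,\sigma)\ge1$.
\end{proof}

\subsection{From a Gaussian observation to labels}

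\subsubsection{The labeling rule}
Let $t=x^T\beta/s$, so that we need the label $+1$ with probability $\Phi(t)$.
We will have two approximations of $t$.
The first, $u$, is free, but its errors are dependent across covariates.
The second, $\lambda$, has independent errors, but is expensive.
We assign the label $+1$ with a probability $f(\lambda,u)$.
In the next lemma, (i) means that $\lambda$ is rarely needed, and (ii) is the orthogonality to the error of $u$.

\begin{lem}\label{lem_rule}
There is a universal $\kappa\in(0,1/40]$ such that for every $d\in(0,\kappa]$, some Lipschitz function $f:\R^2\to[0,1]$ has the following properties.
Let $\epsilon,\xi$ be standard Gaussian, and put
\[
\omega(u):=\sup_\lambda f(\lambda,u)-\inf_\lambda f(\lambda,u),\qquad R(t,u):=\E f(t+\kappa\epsilon,u)-\Phi(t).
\]
\begin{enumerate}
\item[(i)] $\int_\R\omega\lesssim1$.
\item[(ii)] $\E R(t,t+d\xi)=\E\,\xi R(t,t+d\xi)=0$ for all $t$.
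\item[(iii)] $|\partial_uR(t,u)|\lesssim\exp(-t^2/2+18(u-t)^2)$ for all $t$ and almost all $u$.
\end{enumerate}
\end{lem}

The construction is given in Appendix \ref{sec_app}.

\subsubsection{The kernel}

\begin{prop}\label{prop_up}
For all $v>0$, we have $\delta\big(\cG(v),\cE(m,s)\big)\lesssim\sqrt{vU(m,s)}$.
\end{prop}

\begin{proof}
Let $\gamma$ be the observation, and draw independent standard Gaussian covariates $x_1,\ldots,x_m$.
If $ms\le1$, use the labels $\sign(x_i^T\gamma+s\epsilon_i)$.
By \eqref{eq_angle}, the error is at most $m\sqrt{pv}\le2\sqrt{vU(m,s)}$.

Now let $ms>1$.
Adding and subtracting an independent $\cN(0,vI)$ vector turns $\gamma$ into two independent copies $\gamma_1,\gamma_2$ of $\cN(\beta,2vI)$.
This is Gaussian cloning, see e.g.\ \citet{brennan}.
We rename $2v$ as $v$ and put
\[
\eta^2:=\frac{v(p+ms)}{s^2}\le4vU(m,s),\qquad d:=\frac{\sqrt{v(p-1)}}s\le\eta.
\]
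We need an error of order $\eta$, so we may assume that $\eta$ is below a small universal constant.
In particular, Lemma \ref{lem_rule} applies to this $d$.

\paragraph{Step 1: Construction.}
Put $t_i:=x_i^T\beta/s$ and $u_i:=x_i^T\gamma_1/s$.
Include each $i$ in a set $J$ independently, with probability $\omega(u_i)$.
If $v\|X_J\|^2>\kappa^2s^2$, declare failure and return any labels.
Otherwise, draw
\[
(\lambda_i)_{i\in J}\sim\cN\left(\frac{X_J\gamma_2}s,\ \kappa^2I-\frac v{s^2}X_JX_J^T\right).
\]
Integrate out $\gamma_2$.
Given the covariates, $\gamma_1$ and $J$, the $\lambda_i$ are then independent with laws $\cN(t_i,\kappa^2)$.
With $f_-(u):=\inf_\lambda f(\lambda,u)$, set $y_i:=1$ with probability
\[
\frac{f(\lambda_i,u_i)-f_-(u_i)}{\omega(u_i)}\quad\text{if }i\in J,\qquad\frac{f_-(u_i)}{1-\omega(u_i)}\quad\text{if }i\notin J,
\]
and $y_i:=-1$ otherwise.
Both numbers lie in $[0,1]$.

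Consider the ideal version of this procedure, in which independent $\lambda_i\sim\cN(t_i,\kappa^2)$ are always available.
Its output differs from ours in total variation by at most the probability of failure.
In the ideal version, given $\gamma_1$, the pairs $(x_i,y_i)$ are independent and identically distributed, with
\begin{equation}\label{eq_ideal}
\PP[y_i=1\mid x_i,\gamma_1]=\Phi(t_i)+R(t_i,u_i).
\end{equation}

\paragraph{Step 2: Failure is rare.}
Chebyshev's inequality for $\beta^T\gamma_1$ gives $\PP[\|\gamma_1\|<1/2]\le4v\le4\eta^2$.
Condition on $\gamma_1$ with $\|\gamma_1\|\ge1/2$, and let $b:=\gamma_1/\|\gamma_1\|$.
By Lemma \ref{lem_rule}(i),
\[
\E\big(|J|+\|X_Jb\|^2\big)=m\int(1+a^2)\phi(a)\,\omega(\|\gamma_1\|a/s)\,da\lesssim ms.
\]
The set $J$ is independent of the projections of the covariates onto $b^\perp$.
So \eqref{eq_chevet} gives $\E\|X_J\|^2\lesssim ms+p$.
By Markov's inequality, failure has probability $\lesssim\eta^2$.

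\paragraph{Step 3: The remaining dependence is of second order.}
Write $\gamma_1=(1+\alpha)\beta+sd'\Theta$, where $d'\ge0$, and $\Theta$ is uniform on the unit sphere of $\beta^\perp$ and independent of $(\alpha,d')$.
Put $\zeta^2:=\alpha^2+(d'-d)^2$.
A chi variable with $k$ degrees of freedom satisfies $\E(\chi_k-\sqrt k)^2\le2$, so $\E\zeta^2\le3v/s^2$.

Condition on $(\alpha,d')$ with $\zeta\le1/40$.
For one covariate, $u=(1+\alpha)t+d'\xi$, where $\xi:=x^T\Theta$ is standard Gaussian and independent of $t$.
The density of $t$ is bounded by $s$.
Define
\[
r(t,\xi):=\frac{R(t,(1+\alpha)t+d'\xi)}{\sqrt{\Phi(t)\Phi(-t)}},\qquad\bar r(t,\xi):=\frac{R(t,t+d\xi)}{\sqrt{\Phi(t)\Phi(-t)}}.
\]
Every $u$ between $t+d\xi$ and $(1+\alpha)t+d'\xi$ satisfies $|u-t|\le|t|/40+|\xi|/20$.
For such $u$, Lemma \ref{lem_rule}(iii) and the bound $\Phi(t)\Phi(-t)\gtrsim e^{-t^2/2}/(1+|t|)$ give
\[
\frac{|\partial_uR(t,u)|^2}{\Phi(t)\Phi(-t)}\lesssim e^{-t^2/4+\xi^2/4}.
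\]
Hence $\E(r-\bar r)^2\lesssim s\zeta^2$.
Since $\bar r$ is centered in $\xi$, the Gaussian Poincar\'e inequality also gives $\E\bar r^2\lesssim sd^2$.

Expand $r(t,\xi)=\sum_jr_j(t)h_j(\xi)$ in orthonormal Hermite polynomials.
By Lemma \ref{lem_rule}(ii), $\bar r$ has no terms of degree zero or one, so $\E r_0^2+\E r_1^2\le\E(r-\bar r)^2$.
Thus, for unit vectors $\Theta,\Theta'\perp\beta$ with inner product $\rho$,
\begin{equation}\label{eq_K}
K(\rho):=\E\,r(t,x^T\Theta)r(t,x^T\Theta')=\sum_{j\ge0}\rho^j\,\E r_j^2\le Cs(\zeta^2+d^2\rho^2).
\end{equation}

\paragraph{Step 4: The second moment.}
By \eqref{eq_ideal}, given $\gamma_1$, one ideal observation has the density $1+yR(t,u)/\Phi(yt)$ with respect to a real one.
The inner product of two such densities, belonging to $\Theta$ and $\Theta'$, is $1+K(\rho)$.
For independent uniform $\Theta,\Theta'$, the even moments of $\rho$ are at most those of $\cN(0,1/(p-1))$.
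Moreover, $msd^2/(p-1)=mv/s\le\eta^2$.
By \eqref{eq_K}, the chi-square divergence of the mixture over $\Theta$ from the real sample therefore satisfies
\[
1+\chi^2=\E(1+K(\rho))^m\le e^{Cms\zeta^2}\,\E e^{Cmsd^2\rho^2}\le\frac{e^{Cms\zeta^2}}{\sqrt{1-2C\eta^2}}.
\]
So, given $(\alpha,d')$, the total variation distance is $\lesssim\sqrt{ms}\,\zeta+\eta$.
As $ms>1$, this is trivially true for $\zeta>1/40$ as well.
It remains to note that $\sqrt{ms}\,\E\zeta\le\sqrt{3mv/s}\le\sqrt3\,\eta$.
\end{proof}

\section{Obstructions to simulation}\label{sec_obs}
In this section, we fix a kernel from $\cE(n,\sigma)$ to samples of size $m$, and draw $\beta$ uniformly from the sphere.
Let $Z=(z_i)$ and $W=(w_j)$ be the signed covariates of the input and the output.
Replacing any zero $w_j$ by a fixed unit vector does not increase the error, so we assume that $w_j\ne0$.
We write $\PP$ for the law of $(\beta,Z,W)$, and $\PP^\circ$ for the law of $(\beta,W)$ when $W$ is a real sample from $\cE(m,s)$.
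For every event $A$ concerning $(\beta,W)$, the error of the kernel is at least $\PP^\circ[A]-\PP[A]$.

\subsection{Counting sign patterns}

\begin{prop}\label{prop_count}
If $L(m,s)\ge qn^2/p$, then $\delta(\cE(n,\sigma),\cE(m,s))\ge1-Cq^{-1/8}$.
\end{prop}

\begin{proof}
We may assume that $q$ is large and, by Lemma \ref{lem_trivial}, that $\sigma=0$.
Put $n':=\max\{n,p\}$.
Given the covariates, the number of label vectors of positive probability is, by \citet{cover}, at most
\[
2\sum_{k=0}^{p-1}\binom{n-1}k\le\min\left\{2^n,\ 2\left(\frac{en'}{p-1}\right)^{p-1}\right\}=:M.
\]
Summing over these label vectors shows that a cap of measure at most $\varepsilon$, computed from the output, contains $\beta$ with $\PP$-probability at most $M\varepsilon$.
We let $A$ be the event that a suitable cap contains $\beta$.

Suppose that $n\ge pq^{-1/4}$.
Then $\sqrt{p/L(m,s)}\le q^{-1/4}p/n'$.
Apply the estimator of Proposition \ref{prop_down} to $W$, and take the cap of radius $q^{-1/8}p/n'$ around it.
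Markov's inequality gives $\PP^\circ[A^c]\lesssim q^{-1/8}$.
By \eqref{eq_caps}, $\PP[A]\le2(2eq^{-1/8})^{p-1}\lesssim q^{-1/8}$.

Suppose that $n<pq^{-1/4}$.
Since $L(m,s)\le m^2/p$, we have $m':=\min\{m,p\}\ge q^{1/4}n$.
Let $S:=\sum_{j\le m'}w_j$.
Under $\PP^\circ$, each $w_j^T\beta$ has mean at least $1/2$ and variance at most one, and $\E\|S\|^2\le2m'p$.
So $S^T\beta\ge m'/4$ and $\|S\|^2\le q^{1/8}m'p$, except with probability $\lesssim q^{-1/8}$.
In that case,
\[
\frac{S^T\beta}{\|S\|}\ge\frac14\sqrt{\frac{m'}{q^{1/8}p}}.
\]
Let $A$ be this event.
By \eqref{eq_caps}, $\PP[A]\le2^n\exp(-q^{1/8}n/32)\lesssim q^{-1/8}$.
\end{proof}

\subsection{Curvature of the posterior}
From now on, $\sigma>0$.
The kernel does not see $\beta$.
So the posterior $\mu$ of $\beta$ given $(Z,W)$ has a density proportional to
\[
\Lambda(\beta):=\prod_{i=1}^n\Phi(z_i^T\beta/\sigma).
\]
We measure its curvature at distance $r$ by
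\[
\Psi_r(\beta):=\sup_{e\perp\beta,\ \|e\|=1}\log\frac{\Lambda(\beta)^2}{\Lambda(\beta\cos r+e\sin r)\,\Lambda(\beta\cos r-e\sin r)}.
\]
The supremum is needed because the simulator may choose its covariates after seeing the data.

\subsubsection{A three-point inequality}
Let $\theta_j(\beta):=\arcsin(w_j^T\beta/\|w_j\|)$ be the latitude of $\beta$ with respect to the pole $w_j$.
It is $1$-Lipschitz for the geodesic distance.
Let $T_j^r$ move a point along its meridian so that $\theta_j$ increases by $r$.

\begin{lem}\label{lem_three}
Let $r>0$, and let $S\subset S^{p-1}$ be a Borel set on which $|\theta_j|+r\le1/\sqrt p$ and $\Psi_r\le B$.
Then
\[
\mu(S)\le2e^{B/2}\sqrt{\mu(T_j^rS)\,\mu(T_j^{-r}S)}.
\]
\end{lem}

\begin{proof}
On $S$, we have $\Lambda\le e^{B/2}\sqrt{(\Lambda\circ T_j^r)(\Lambda\circ T_j^{-r})}$.
The maps $T_j^{\pm r}$ are injective on $S$.
Their Jacobians $\cos^{p-2}(\theta_j\pm r)/\cos^{p-2}\theta_j$ are at least $1/2$, by \eqref{eq_cos}.
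Integrate over $S$ and use the Cauchy--Schwarz inequality.
\end{proof}

\subsubsection{Bounds for the curvature}
The function $l''$ is decreasing, with values in $(0,1)$ \citep{sampford}.
Both $l'$ and $l''$ have Gaussian decay at $+\infty$.
For a unit vector $e\perp\beta$, put
\[
a_i:=\frac{z_i^T\beta}\sigma,\qquad c_i:=\frac{z_i^Te}\sigma,\qquad D_i:=\frac1{1+(a_i)_+}.
\]
The density of $a_i$ is $2\sigma\phi(\sigma a)\Phi(a)\le\sigma\Phi(a)$, so $\E\sum_iD_i^2\lesssim n\sigma$.
For $r\le1/2$,
\begin{equation}\label{eq_curv}
\Psi_r(\beta)\le r^2\sup_e\sum_ic_i^2\,l''(a_i\cos r-r|c_i|)+Cr^2\sum_iD_i^2.
\end{equation}
Indeed, the first term bounds the second differences of $l$ at $a_i\cos r$ with step $c_i\sin r$.
What remains is $2\sum_i(l(a_i\cos r)-l(a_i))$.
Here, the $i$-th difference is non-positive if $a_i\le0$, and at most $r^2a_i\phi(a_i\cos r)\lesssim r^2D_i^2$ otherwise.

\begin{lem}\label{lem_curv}
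There is a function $H$ of $(\beta,Z)$ with $\E H\lesssim(p+n\sigma)/\sigma^2$, such that $\Psi_r(\beta)\le C$ whenever $r\le1/2$ and $r^2H\le1/16$.
\end{lem}

\begin{proof}
Let $D$ be diagonal with entries $D_i$, and let $Z^\perp$ have the rows $z_i^\perp$.
Put $H:=(\|DZ^\perp\|^2+\|D\|_F^2)/\sigma^2$.
Given $\beta$, the matrices $D$ and $Z^\perp$ are independent, so \eqref{eq_chevet} bounds $\E H$.
For every $e$, we have $\sum_iD_i^2c_i^2\le H$.
If $r^2H\le1/16$, then in particular $r|c_i|\le(1+(a_i)_+)/4$ for each $i$.
For $a_i>0$, the argument of $l''$ in \eqref{eq_curv} is then at least $a_i/2-1/4$.
Hence $l''(a_i\cos r-r|c_i|)\lesssim D_i^2$ for all $i$, and $\Psi_r(\beta)\lesssim r^2H$.
\end{proof}

\begin{lem}\label{lem_curv_sharp}
In the setting of Theorem \ref{thm_floor}, let $r:=Ks_*/\sqrt p$ for a fixed $K>0$.
Then $\PP[\Psi_r(\beta)\le K^2+1]\to1$.
\end{lem}

\begin{proof}
We have $(r/\sigma)^2=O(1/(p+n\sigma))$.
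So the last term in \eqref{eq_curv} is $O_P(\sigma^2)=o_P(1)$.
The variables $\zeta_i:=(\|z_i^\perp\|-\sqrt p)_+$ have bounded fourth moments and are independent of the $a_i$.
Therefore
\[
\E\sum_i(rD_i\zeta_i/\sigma)^4=O\left(\frac{n\sigma}{(p+n\sigma)^2}\right)\to0.
\]
Moreover, $r|c_i|\le Ks_*/\sigma+r\zeta_i/\sigma$ for every $e$, and $r\to0$.
Fix $\varepsilon\in(0,1/2)$.
With probability tending to one, for all $i$ and $e$,
\[
l''(a_i\cos r-r|c_i|)\le l''\big(a_i-Ks_*/\sigma-\varepsilon(1+|a_i|)\big)=:\tilde D_i^2.
\]
These weights depend only on the $a_i$.
By \eqref{eq_chevet} and \eqref{eq_curv},
\[
\Psi_r(\beta)\le\frac{K^2s_*^2}{p\sigma^2}\left(\Big(\sum_i\tilde D_i^2\Big)^{1/2}+\sqrt p+O_P(1)\right)^2+o_P(1).
\]
If $n\sigma/p\to0$, then $s_*=\sigma$ and $\sum_i\tilde D_i^2=O_P(n\sigma)=o_P(p)$.
The right-hand side is then $K^2+o_P(1)$.

If $n\sigma/p\to\infty$, then $s_*/\sigma\to0$.
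By dominated convergence and Chebyshev's inequality, $\sum_i\tilde D_i^2/(n\sigma)$ converges in probability to
\[
c_F(\varepsilon):=\sqrt{\frac2\pi}\int l''\big(a-\varepsilon(1+|a|)\big)\Phi(a)\,da.
\]
The right-hand side is then $K^2c_F(\varepsilon)/c_F+o_P(1)$, and $c_F(\varepsilon)\to c_F$ as $\varepsilon\to0$.
\end{proof}

\subsection{A simulated edge cannot be sharp}
If $A$ is an event concerning $(\beta,W)$ and $G$ is one concerning $(\beta,Z)$, let $S$ be the set of all $\beta$ for which both occur, for given $(Z,W)$.
The error of the kernel is then at least
\begin{equation}\label{eq_test}
\PP^\circ[A]-\PP[G^c]-\E\mu(S).
\end{equation}

\begin{prop}\label{prop_edge}
Let $\sigma>0$, $\bar s:=s+1/m$ and $h:=\sigma\sqrt{p/(p+n\sigma)}$.
Then
\[
\delta\big(\cE(n,\sigma),\cE(m,s)\big)\ge1-C(\bar s/h)^{1/4}.
\]
\end{prop}

\begin{proof}
Let $k:=\lfloor\sqrt{h/\bar s}\rfloor$.
We may assume that $k\ge9$.
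Put $a:=\bar s\sqrt{k/p}$ and $M:=ma\sqrt p\ge\sqrt k$.
As $\bar s\le1/k^2$, we have $3ka\le1/\sqrt p$.
Let $A$ be the event that
\[
\#\{j:0<\theta_j(\beta)\le a\}\ge M/C_1,\qquad\#\{j:\theta_j(\beta)\le a\}\le C_1M,
\]
\[
\#\{j:\theta_j(\beta)\le3ka\}\le C_1kM.
\]
Under $\PP^\circ$, the three counts are binomial.
Here $|\theta_j|$ is the absolute latitude of a uniform point.
Given its value, $\theta_j$ is positive with probability at least $1/2$.
Also, $\PP^\circ[\theta_j\le0]\le s\le a\sqrt p$.
By \eqref{eq_cos}, the three means are therefore of order $M$, $M$ and $kM$.
For a large universal $C_1$, Chebyshev's inequality gives $\PP^\circ[A^c]\lesssim1/M\le k^{-1/2}$.

Let $G:=\{(ka)^2H\le1/16\}$.
By Lemma \ref{lem_curv}, $\PP[G^c]\lesssim k^2a^2p/h^2\le1/k$.
In view of \eqref{eq_test}, it suffices to show that $\mu(S)\lesssim k^{-1/2}$ for every $(Z,W)$.

Put $S_j:=S\cap\{0<\theta_j\le a\}$.
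Apply Lemma \ref{lem_three} to $S_j$ with $r=ia$, and sum over $j\le m$ and $i=1,\ldots,k$.
The first condition in $A$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq_sum}
kM\mu(S)\lesssim\sum_{i,j}\mu(S_j)\lesssim\Big(\sum_{i,j}\mu(T_j^{ia}S_j)\Big)^{1/2}\Big(\sum_{i,j}\mu(T_j^{-ia}S_j)\Big)^{1/2}.
\end{equation}
Each sum on the right is at most the largest number of its sets which contain a common point $\beta'$.
In either sum, $\theta_j(\beta')$ determines $i=i_j$, so we only need to count the indices $j$.

For the first sum, take one of the sets which contain $\beta'$.
It provides a point $\beta\in S$ within geodesic distance $ka$ of $\beta'$.
Every index $j$ in question has $\theta_j(\beta')\le(k+1)a$, and hence $\theta_j(\beta)\le3ka$.
So there are at most $C_1kM$ of them.

For the second sum, take the set containing $\beta'$ for which $i_j$ is smallest, say $i_j=i_0$.
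It provides a point $\beta\in S$ at distance $i_0a$ from $\beta'$.
Every index $j$ in question has
\[
\theta_j(\beta)\le\theta_j(\beta')+i_0a\le a-i_ja+i_0a\le a.
\]
So there are at most $C_1M$ of them.
Now \eqref{eq_sum} gives $kM\mu(S)\lesssim\sqrt kM$, as required.
\end{proof}

\section{Proofs of the main theorems}\label{sec_proofs}
We abbreviate $\delta:=\delta(\cE(n,\sigma),\cE(m,s))$.

\subsection{The order of the experiments}

\begin{proof}[Proof of Theorem \ref{thm_order}]
Write $Q_L$ and $Q_U$ for the two ratios in the definition of $Q$.

\paragraph{Upper bound.}
Compose the kernels of Propositions \ref{prop_down} and \ref{prop_up}, with $v:=(L(n,\sigma)U(m,s))^{-1/2}$.
This gives
\begin{equation}\label{eq_route}
\delta\lesssim\big(U(m,s)/L(n,\sigma)\big)^{1/4}.
\end{equation}
If $n\sigma\ge p$ or $ms\ge p$, the ratio is at most $4Q$ by \eqref{eq_LU}.
Otherwise,
\[
Q_L\ge\frac{m^2}{2n^2},\qquad Q_U\ge\frac{\sigma^2}{2(s+1/m)^2}.
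\]
We may assume that $Q\le1/8$.
Then $m\le n$ and $\sigma\le s/2+\sqrt{2Q}/m$.
So either $s\ge\sigma$ or $m\sigma\le\sqrt{8Q}$, and Lemma \ref{lem_trivial} applies.

\paragraph{Lower bound.}
We may assume that $Q\ge1$.
If $n\sigma<p$, then $L(n,\sigma)\ge n^2/(2p)$.
By Proposition \ref{prop_count},
\begin{equation}\label{eq_QL}
\delta\ge1-CQ_L^{-1/8}\qquad\text{if }n\sigma<p.
\end{equation}
If $n\sigma\ge1$ and $ms\le p$, then $U(n,\sigma)\ge p/(4h^2)$ and $U(m,s)\le2p/\bar s^2$.
By Proposition \ref{prop_edge},
\begin{equation}\label{eq_QU}
\delta\ge1-CQ_U^{-1/8}\qquad\text{if }n\sigma\ge1\text{ and }ms\le p.
\end{equation}

\textit{Case 1: $n\sigma<p$.}
If $ms>p$, then $Q_U\le4Q_L$ by \eqref{eq_LU}, and \eqref{eq_QL} suffices.
If $ms\le p$ and $n\sigma<1$, then $Q_U\le4m^2/n^2\le8Q_L$, and \eqref{eq_QL} suffices again.
If $ms\le p$ and $n\sigma\ge1$, both \eqref{eq_QL} and \eqref{eq_QU} hold.

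\textit{Case 2: $n\sigma\ge p$.}
Here $Q\le4Q_U$ by \eqref{eq_LU}.
If $ms\le p$, use \eqref{eq_QU}.
If $ms>p$, then $L(m,s)\ge QU(n,\sigma)/16$, and we compare both experiments with a clean sample.
Since $U(n,\sigma)\ge p/4$, there is an integer $m'\ge1$ with
\[
U(m',0)=pm'^2\asymp Q^{2/3}U(n,\sigma).
\]
By the triangle inequality for deficiencies, \eqref{eq_QU} and \eqref{eq_route},
\[
\delta\ge\delta\big(\cE(n,\sigma),\cE(m',0)\big)-\delta\big(\cE(m,s),\cE(m',0)\big)\ge1-CQ^{-1/12}.\qedhere
\]
\end{proof}

\subsection{The smallest attainable noise level}

\subsubsection{Below the threshold}

\begin{proof}[Proof of Theorem \ref{thm_floor}(a)]
We use the notation of Section \ref{sec_obs}.
Fix $K\ge1$, and put $r:=Ks/\sqrt p$ and $\vartheta_j:=\sqrt p\,\theta_j/s$.
Then $T_j^{\pm r}$ shifts $\vartheta_j$ by $\pm K$.
For a bounded interval $B$, let $\nu(B):=\sqrt{2/\pi}\int_B\Phi$.

In a real sample, $\tan\theta_j(\beta)=w_j^T\beta/\|w_j^\perp\|$.
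The numerator has the density $2\phi(t)\Phi(t/s)$.
It is independent of $\|w_j^\perp\|/\sqrt p$, which tends to one in $L^1$.
Hence, for $\beta'=\beta$,
\begin{equation}\label{eq_intensity}
\PP^\circ[\vartheta_j(\beta')\in B\mid\beta]=(1+o(1))\,s\,\nu(B).
\end{equation}
The same holds uniformly over all $\beta'$ within distance $r$ of $\beta$.
Indeed, by \eqref{eq_angle}, the laws of $w_j$ under $\beta$ and $\beta'$ differ by at most $r=o(s)$ in total variation.

Let $B_0:=(-K,-K+1]$ and $B_\pm:=B_0\pm K$.
Call $j$ \textit{regular at} $\beta$ if $\vartheta_j(\beta)\in B_0$ and, for both signs,
\[
\#\{i:\vartheta_i(T_j^{\pm r}\beta)\in B_\pm\}\le2ms\,\nu(B_\pm).
\]
Given $\beta$ and $w_j$, the points $T_j^{\pm r}\beta$ are fixed and the other $w_i$ are independent.
Recall that $ms\to\infty$.
By \eqref{eq_intensity} and Chebyshev's inequality, an index with $\vartheta_j(\beta)\in B_0$ is regular with conditional probability $1-o(1)$.
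So the expected number of such indices which are not regular is $o(ms)$.
Thus the event $A$ that at least $ms\,\nu(B_0)/2$ indices are regular satisfies $\PP^\circ[A]\to1$.
By Lemma \ref{lem_curv_sharp}, the event $G:=\{\Psi_r(\beta)\le c^2K^2+1\}$ satisfies $\PP[G]\to1$.

Let $S$ be as in \eqref{eq_test}, and let $S_j\subset S$ consist of the points at which $j$ is regular.
By the definition of regularity, no point lies in more than $2ms\,\nu(B_\pm)$ of the sets $T_j^{\pm r}S_j$.
Since $s\to0$, Lemma \ref{lem_three} eventually applies.
Summing over $j$ as in \eqref{eq_sum} gives
\[
\mu(S)\le8e^{(c^2K^2+1)/2}\,\frac{\sqrt{\nu(B_+)\nu(B_-)}}{\nu(B_0)}.
\]
We have $\nu(B_+)\le1$, $\log\nu(B_0)=-K^2/2+O(K)$ and $\log\nu(B_-)=-2K^2+O(K)$.
None of these bounds depends on the kernel, so \eqref{eq_test} yields
\[
\liminf\delta\ge1-\exp\big(-(1-c^2)K^2/2+O(K)\big).
\]
Now let $K\to\infty$.
\end{proof}

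\subsubsection{Above the threshold}

\begin{proof}[Proof of Theorem \ref{thm_floor}(b)]
If $n\sigma/p\to0$, use Lemma \ref{lem_trivial}.
So let $n\sigma/p\to\infty$.
Then $s^2=c^2\sigma p/(c_Fn)=o(\sigma^2)$.
Fix $\varepsilon>0$ with $c^2(1-\varepsilon)>1$.
With $\lceil\varepsilon n\rceil$ observations, Proposition \ref{prop_down} gives a unit vector $b$ with $\E\|b-\beta\|=O(s)$.
By conditioning and Markov's inequality, it suffices to treat deterministic sequences $b,\beta$ with $\|b-\beta\|=O(s)$.

\paragraph{Step 1: An efficient estimator.}
On the remaining $k$ observations, define $\Gamma$, $\Pi$ and $\cF$ as in Lemma \ref{lem_step}, and put
\[
S:=\sum_{i=1}^k\left(\psi\Big(\frac{z_i^Tb}\sigma\Big)z_i-\frac1\sigma\psi'\Big(\frac{z_i^Tb}\sigma\Big)b\right),
\]
\[
\gamma:=\frac{\Gamma^Tb}{S^Tb}\,S,\qquad\tilde V:=\left(\frac{\Gamma^Tb}{S^Tb}\right)^2\sum_{i=1}^k\psi\Big(\frac{z_i^Tb}\sigma\Big)^2.
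\]
Both $\Pi\gamma$ and $\tilde V$ are $\cF$-measurable, and $(I-\Pi)\gamma\sim\cN(0,\tilde V(I-\Pi))$ given $\cF$.
The gradient of the logarithm of the density of $z$ is $-z+\psi(z^T\beta/\sigma)\beta/\sigma$.
Partial integration therefore shows that $\E S=k\tau\beta$ for some scalar $\tau$.

Let $b,e$ be an orthonormal basis of the range of $\Pi$.
Then $|\beta^Te|=o(\sigma)$.
The density of $(z^Tb/\sigma,z^Te)$ at $(a,u)$, divided by $\sigma$, is
\[
2\phi(\sigma a)\phi(u)\,\Phi\big(a\,\beta^Tb+u\,\beta^Te/\sigma\big).
\]
It converges to $\sqrt{2/\pi}\,\Phi(a)\phi(u)$, and is eventually at most $\phi(u)\Phi(\max\{a,a/2\}+|u|)$.
The functions $\psi$ and $\psi'$ grow at most linearly and have Gaussian decay at $+\infty$.
So dominated convergence gives $\tau\to c_F$, and Chebyshev's inequality gives
\[
S^Tb=k\tau\beta^Tb+O_P(\sqrt{n/\sigma}),\qquad S^Te=k\tau\beta^Te+O_P(\sqrt{n\sigma}),
\]
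\[
\sum_i\psi(z_i^Tb/\sigma)^2=(1+o_P(1))\,c_Fk\sigma.
\]
By Lemma \ref{lem_step}, $\gamma^Tb=\Gamma^Tb=\beta^Tb+O_P(\sqrt{\sigma/n})$.
It follows that
\[
\gamma^Te=\beta^Te\,\big(1+O_P(1/\sqrt{n\sigma})\big)+O_P(\sqrt{\sigma/n})=\beta^Te+O_P(\sqrt{\sigma/n}).
\]
Also, $\tilde V=(1+o_P(1))\sigma/(c_Fk)$.
In terms of $s$, we have shown that
\begin{equation}\label{eq_eff}
\|\Pi\gamma-\beta\|=O_P\left(\frac s{\sqrt p}\right),\qquad\frac{p\tilde V}{s^2}=\frac1{c^2(1-\varepsilon)}+o_P(1).
\end{equation}

\paragraph{Step 2: The labels.}
Draw new covariates $x_1,\ldots,x_m$.
Put $B:=(\log p)^{2/3}$ and $J:=\{i:|x_i^Tb|\le Bs\}$.
Outside $J$, assign the label $\sign(x_i^Tb)$.
Apply \eqref{eq_skew} at noise level $s$, for which $s_b=O(s)$.
The expected number of real labels outside $J$ which differ from ours is at most
\[
m\int_{-\infty}^{-Bs}\Phi(t/s_b)\,dt\lesssim ms_b\exp\left(-\frac{B^2s^2}{2s_b^2}\right)\to0,
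\]
because $ms\le p$.

Next, $\E\|X_J\Pi\|_F^2\le2\E|J|\le2Bms=o(p)$.
By \eqref{eq_chevet}, $\|X_J\|^2\le(1+o_P(1))p$.
So \eqref{eq_eff} gives $\tilde V\|X_J\|^2\le s^2$ with probability tending to one.
On this event, label the covariates in $J$ by the signs of a draw from $\cN(X_J\gamma,\,s^2I-\tilde VX_JX_J^T)$.
Given $\cF$ and the covariates, this draw has the law
\[
\cN\big(X_J\Pi\gamma,\ s^2I-\tilde VX_J\Pi X_J^T\big),
\]
whereas the real labels are the signs of a draw from $\cN(X_J\beta,s^2I)$.
By \eqref{eq_tv} and \eqref{eq_eff}, the distance between these laws is at most a constant times
\[
\frac{\|X_J\Pi\|_F\,\|\Pi\gamma-\beta\|}s+\frac{\tilde V\|X_J\Pi\|_F^2}{s^2}=o_P(1).
\]
As the distance is bounded by one, its expectation tends to zero.
\end{proof}

\subsection{Proof of the consequence for clean labels}\label{sub_price}

\begin{proof}[Proof of Corollary \ref{cor_price}]
The assumption gives $U(m,s)\ge C_0^2p/\sigma^2$, and we take $C_0\ge1$.
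If $n\ge K\sigma U(m,s)$ with $K\ge1$, then $n\sigma\ge p$ and $Q\le U(m,s)/L(n,\sigma)\le2/K$.
For a large universal $K$, Theorem \ref{thm_order} gives $\delta\le1/2$.
Conversely, if $\delta\le1/2$, the theorem gives a universal $C'$ with
\[
U(m,s)\le C'U(n,\sigma)\le C'\left(\frac p{\sigma^2}+\frac n\sigma\right).
\]
If $C_0^2\ge2C'$, this forces $n\ge\sigma U(m,s)/(2C')$.
\end{proof}

\appendix
\section{Construction of the labeling rule}\label{sec_app}
This appendix proves Lemma \ref{lem_rule}.
Let $0<d\le\kappa\le1/40$ and $F(\lambda):=\Phi(\lambda/\sqrt{1-\kappa^2})$.
Since $\E F(t+\kappa\epsilon)=\Phi(t)$, the rule $F(\lambda)$ has $R=0$, but it always needs $\lambda$.
We truncate it, and then restore two moments.

\subsection{Truncation}
Let $[\lambda]_u$ be the point closest to $\lambda$ in the interval $[u-1-|u|/2,\ u+1+|u|/2]$.
The truncation error is
\[
\Delta(\lambda,u):=F(\lambda)-F([\lambda]_u).
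\]
We use the coordinates
\[
D:=\lambda-u,\qquad M:=u+wD,\qquad\text{where }\varsigma^2:=\kappa^2+d^2,\quad w:=\frac{d^2}{\varsigma^2}\le\frac12.
\]
If $\lambda=t+\kappa\epsilon$ and $u=t+d\xi$ with independent standard Gaussian $\epsilon,\xi$, then $D\sim\cN(0,\varsigma^2)$ is independent of $M$, whatever $t$ is.

The function $\Delta$ is bounded by one, and Lipschitz with a universal constant in either system of coordinates.
It vanishes unless $|D|>1+|u|/2$, and in that case
\begin{equation}\label{eq_support}
|\lambda|\le3|D|,\qquad1+|M|\le3|D|.
\end{equation}
For $j\in\{0,1\}$, let $a_j(M)$ be the mean of $(D/\varsigma)^j\Delta$ over $D\sim\cN(0,\varsigma^2)$, with $M$ held fixed.
By \eqref{eq_support}, the Cauchy--Schwarz inequality and $\varsigma^2\le2\kappa^2$, almost everywhere
\begin{equation}\label{eq_aj}
|a_j(M)|+|a_j'(M)|\le C\exp\left(-\frac{(1+|M|)^2}{72\kappa^2}\right),
\end{equation}
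where $C$ depends on neither $\kappa$ nor $d$.

\subsection{Correction}
Fix an even Lipschitz function $\chi_0$ and an odd Lipschitz function $\chi_1$, both supported on $[-1,1]$, with $\E\chi_0(\xi)=\E\,\xi\chi_1(\xi)=1$.
Define
\[
\tilde\Delta:=a_0(M)\chi_0(D/\varsigma)+a_1(M)\chi_1(D/\varsigma),
\]
\[
f(\lambda,u):=F([\lambda]_u)+\tilde\Delta=F(\lambda)-\Delta+\tilde\Delta.
\]
On the support of $\tilde\Delta$, we have $|D|\le\varsigma\le1$.
There, $[\lambda]_u=\lambda$ and $\max\{|\lambda|,|u|\}\le1+|M|$.
So the Gaussian tail bound gives, on this support and for a universal $c_0\in(0,1]$,
\[
\min\{F(\lambda),1-F(\lambda)\}\ge c_0e^{-(1+|M|)^2}.
\]
By \eqref{eq_aj}, we can fix a universal $\kappa$ so small that $|\tilde\Delta|\le c_0e^{-(1+|M|)^2}$.
Then $f$ takes values in $[0,1]$.
It is Lipschitz, and
\begin{equation}\label{eq_corr}
|\tilde\Delta|\le e^{-u^2},\qquad|\partial_u\tilde\Delta|\lesssim e^{-\lambda^2}.
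\end{equation}

\subsection{Verification}

\begin{proof}[Proof of Lemma \ref{lem_rule}]
(i) By \eqref{eq_corr},
\[
\omega(u)\le F(u+1+|u|/2)-F(u-1-|u|/2)+2e^{-u^2}.
\]
The right-hand side has Gaussian decay as $u\to\pm\infty$.

(ii) Let $\lambda=t+\kappa\epsilon$ and $u=t+d\xi$.
Then $R(t,u)=\E[\tilde\Delta-\Delta\mid\xi]$.
By construction,
\[
\E[\tilde\Delta-\Delta\mid M]=\E[D(\tilde\Delta-\Delta)\mid M]=0.
\]
Both identities follow, because $d\cdot\xi=M-t-wD$.

(iii) The derivative $\partial_u\Delta$ is bounded, and by \eqref{eq_support} it vanishes where $|\lambda|>3|D|$.
Together with \eqref{eq_corr}, this gives
\[
|\partial_u(\tilde\Delta-\Delta)|\lesssim\exp(-\lambda^2+9D^2).
\]
For $\lambda=t+\kappa\epsilon$, we have $\lambda^2\ge t^2/2-\kappa^2\epsilon^2$ and $D^2\le2\kappa^2\epsilon^2+2(u-t)^2$.
So the exponent is at most $-t^2/2+18(u-t)^2+19\kappa^2\epsilon^2$.
As $19\kappa^2<1/4$, integrating over $\epsilon$ proves the claim.
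\end{proof}

\end{document}
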